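\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Multiplier rules]{A short proof of the multiplier rules for infinite-dimensional optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Yilmaz's multiplier rule for problems in a normed vector space with finitely many inequality and equality constraints, whose data are differentiable only at the solution. The multipliers come from one application of Brouwer's fixed-point theorem to an explicit map of a ball. No separation theorem, theorem of the alternative or implicit function theorem is used. Conversely, the rule implies Brouwer's theorem.
\end{abstract}
\maketitle

\section{Introduction}

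We give a short proof of the Fritz John and Karush--Kuhn--Tucker conditions obtained by Yilmaz in \cite{Y}. The main result is the rule for inequality and equality constraints (Theorem \ref{th22} below). It holds in any normed vector space, it requires differentiability only at the solution, and it requires continuity near the solution only for the equality constraints. This continuity cannot be dropped, see \cite{Fe}.

Rules of this kind go back to Halkin \cite{H}, who used Brouwer's theorem to prove an implicit function theorem for mappings differentiable at one point. Blot \cite{B} weakened Halkin's assumptions in finite dimension, by combining that implicit function theorem with the Farkas--Minkowski theorem. Michel (\cite{M}, see also \cite[Appendix B]{BH}) applied Brouwer's theorem directly. Yilmaz carried Michel's method over to normed spaces: a fixed point in a polytope of suitably chosen directions shows that $0$ is on the boundary of a convex cone, and a supporting hyperplane of the cone gives the multipliers. All the proofs that we know under such assumptions have these two stages. A fixed-point argument shows that a linearized system has no solution, and then a duality theorem turns this fact into multipliers.

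For continuously differentiable data there is a proof in one stage, the penalty method of McShane \cite{Mc}; see \cite{BP} and \cite{HS} for recent short versions. There the multipliers are read from the amounts by which the minimizer of a penalized function violates the constraints. That method differentiates the data away from the solution, so it does not apply to Theorem \ref{th22}. The more recent rule of Bachir and Lyu \cite{BL} also needs the equality constraints to be differentiable near the solution.

We keep from the penalty method the idea that the vector of violations is the candidate multiplier, and we apply to this vector the transpose of the differential \emph{at the solution}. The resulting vector field need not be a gradient, so Brouwer's theorem takes the place of minimization. Applying Brouwer's theorem to a normalized vector field is a standard device (see \cite[Section 9.1]{E}), and building a fixed-point map from positive parts is familiar from Nash \cite{N}. To our knowledge, their combination into a proof of Theorem \ref{th22} is new.

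The theorems are those of \cite{Y}. What this paper adds is the following.
\begin{itemize}
\item Theorem \ref{th22} is proved in one stage, by one inequality, \eqref{key}. The duality stage disappears. So do the preparations for the fixed-point stage: we do not distinguish cases according to the rank of the equality constraints, we do not look for directions with prescribed derivatives, and we construct no implicit function.
\item Apart from elementary linear algebra and compactness, the proof uses only Brouwer's theorem for a ball. This tool cannot be replaced by a weaker one, since Theorem \ref{th22} implies it in a few lines (Remark \ref{rem}).
\end{itemize}

The paper is organized as follows. Section 2 contains the two statements. In Section 3, we recall the definitions and Brouwer's theorem, and we define a number $c$ whose vanishing gives the multipliers. In Section 4, included for completeness, we treat the easier case of inequality constraints alone, by the classical nearest-point proof of Gordan's alternative. Section 5, which does not depend on Section 4, contains the new proof.

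\section{Statements of the Main Results}

Throughout, $\Omega$ is a nonempty open subset of a real normed vector space $E$, the integers $m$, $p$, $q$ are nonnegative, and $f_0,\dots,f_m$, $f$, $g_1,\dots,g_p$, $h_1,\dots,h_q$ are real functions on $\Omega$. The two problems are
\[
({\mathcal I})\quad
\left\{
\begin{array}{ll}
\text{maximize} & f_0(x) \text{ over } x\in\Omega\\
\text{under} & f_i(x)\ge 0 \quad (1\le i\le m)
\end{array}\right.
\]
and
\[
({\mathcal P})\quad
\left\{
\begin{array}{ll}
\text{maximize} & f(x) \text{ over } x\in\Omega\\
\text{under} & g_i(x)\ge 0 \quad (1\le i\le p)\\
 & h_j(x)=0 \quad (1\le j\le q).
\end{array}\right.
\]
Given a solution $\hat x$, an inequality constraint is called \emph{active} if it vanishes at $\hat x$, and \emph{inactive} if it is positive there.

\begin{theorem}[{\cite[Theorem 2.1]{Y}}]\label{th21}
Suppose that $\hat x$ solves $({\mathcal I})$ and that
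\begin{itemize}
\item[(i)] $f_0,\dots,f_m$ are G\^ateaux differentiable at $\hat x$;
\item[(ii)] the inactive constraints are lower semicontinuous at $\hat x$.
\end{itemize}
Then there are numbers $\lambda_0,\dots,\lambda_m\ge0$ such that
\begin{itemize}
\item[(a)] they are not all zero;
\item[(b)] $\lambda_if_i(\hat x)=0$ for $1\le i\le m$;
\item[(c)] $\sum_{i=0}^m\lambda_iD_Gf_i(\hat x)=0$.
\end{itemize}
If moreover
\begin{itemize}
\item[(iii)] some $w\in E$ satisfies $D_Gf_i(\hat x)w>0$ for every active constraint $f_i$,
\end{itemize}
then they can be chosen with
\begin{itemize}
\item[(d)] $\lambda_0=1$.
\end{itemize}
\end{theorem}

\begin{theorem}[{\cite[Theorem 2.2]{Y}}]\label{th22}
Suppose that $\hat x$ solves $({\mathcal P})$ and that
\begin{itemize}
\item[(i)] the objective $f$ is Hadamard differentiable at $\hat x$;
\item[(ii)] the active $g_i$ are Hadamard differentiable at $\hat x$;
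\item[(iii)] the inactive $g_i$ are lower semicontinuous and G\^ateaux differentiable at $\hat x$;
\item[(iv)] the $h_j$ are Hadamard differentiable at $\hat x$ and continuous near $\hat x$.
\end{itemize}
Then there are numbers $\lambda_0,\dots,\lambda_p\ge0$ and $\mu_1,\dots,\mu_q\in\R$ such that
\begin{itemize}
\item[(a)] these $1+p+q$ numbers are not all zero;
\item[(b)] $\lambda_ig_i(\hat x)=0$ for $1\le i\le p$;
\item[(c)] $\lambda_0D_Hf(\hat x)+\sum_{i=1}^p\lambda_iD_Gg_i(\hat x)+\sum_{j=1}^q\mu_jD_Hh_j(\hat x)=0$.
\end{itemize}
If moreover
\begin{itemize}
\item[(v)] the family $(D_Hh_j(\hat x))_{1\le j\le q}$ is linearly independent,
\end{itemize}
then
\begin{itemize}
\item[(d)] $\lambda_0,\dots,\lambda_p$ are not all zero.
\end{itemize}
If {\rm (v)} holds and
\begin{itemize}
\item[(vi)] some $w\in E$ satisfies $D_Hh_j(\hat x)w=0$ for every $j$ and $D_Gg_i(\hat x)w>0$ for every active $g_i$,
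\end{itemize}
then the multipliers can be chosen with
\begin{itemize}
\item[(e)] $\lambda_0=1$.
\end{itemize}
\end{theorem}

\section{Recall and Notations}

In $\R^N$, we write $\langle\cdot,\cdot\rangle$ for the usual scalar product, $\|\cdot\|$ for the Euclidean norm, $B$ for the closed Euclidean unit ball and $(e_k)$ for the canonical basis. We put $\|v\|_1=\sum_k|v_k|$. The transpose of a matrix $M$ is $M^\top$.

Let $F:\Omega\to\R^N$, let $\hat x\in\Omega$, and let $A:E\to\R^N$ be linear and continuous. Then $A$ is the \emph{Hadamard differential} $D_HF(\hat x)$ if
\[
\frac{F(\hat x+t_nu_n)-F(\hat x)}{t_n}\longrightarrow Au
\qquad\text{whenever } t_n>0,\ t_n\to0,\ u_n\to u.
\]
It is the \emph{G\^ateaux differential} $D_GF(\hat x)$ if this holds for the constant sequences $u_n=u$. In particular, a Hadamard differential is a G\^ateaux differential. If $A=D_HF(\hat x)$ and $K\subset E$ is compact, then
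\begin{equation}\label{unif}
\frac{F(\hat x+tu)-F(\hat x)}{t}\longrightarrow Au\quad\text{as } t\downarrow0,\ \text{uniformly for } u\in K.
\end{equation}
Otherwise the difference of the two sides would stay away from $0$ along some $t_n\downarrow0$ and $u_n\in K$. But along a subsequence we have $u_n\to u$, and then both sides tend to $Au$.

The one theorem that we quote is the following (see \cite[Section 8.1]{E}).

\begin{theorem}[Brouwer]\label{brouwer}
Every continuous map from $B$ into $B$ has a fixed point.
\end{theorem}

Both proofs use the following notation. Let $s,q\ge0$ be integers, let $N=s+q+1$, and number the coordinates of $\R^N$ from $0$ to $s+q$. Let $A=(A_0,\dots,A_{s+q}):E\to\R^N$ be linear. Its image has dimension at most $N$, so it is spanned by $Au_0,\dots,Au_{s+q}$ for some vectors $u_k\in E$. We define $T:\R^N\to E$ and the $N\times N$ matrix $M$ by
\[
T\xi=\sum_{k=0}^{s+q}\xi_ku_k,\qquad M=AT,
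\]
and we put
\begin{equation}\label{defc}
\Lambda=\{v\in\R^N:\ v_0,\dots,v_s\ge0,\ \|v\|_1=1\},\qquad c=\min_{v\in\Lambda}\|M^\top v\|.
\end{equation}
The minimum exists because $\Lambda$ is nonempty and compact. If $M^\top v=0$, then $v$ is orthogonal to the image of $M$, which is the image of $A$. Hence
\begin{equation}\label{goal}
c=0\quad\Longrightarrow\quad \sum_{k=0}^{s+q}v_kA_k=0\ \text{ for some } v\in\Lambda.
\end{equation}

\section{Proof of Theorem \ref{th21}}

\subsection{To set aside the inactive constraints}
Number the constraints so that the active ones are $f_1,\dots,f_s$, where $0\le s\le m$. By (ii), the others are positive on a neighborhood $U\subset\Omega$ of $\hat x$. We give them the multiplier $0$, which ensures (b).

\subsection{Proof of (a), (b), (c)}
Use the notation of Section 3 with $q=0$ and $A_k=D_Gf_k(\hat x)$. By \eqref{goal}, it suffices to show that $c=0$, for then we can take $(\lambda_0,\dots,\lambda_s)=v$.

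Let $v\in\Lambda$ attain the minimum in \eqref{defc}, let $\xi=M^\top v$, and let $0\le k\le s$. Since $q=0$, the set $\Lambda$ contains the segment from $v$ to $e_k$. So the derivative of $\tau\mapsto\|\xi+\tau(M^\top e_k-\xi)\|^2$ at $0$ is nonnegative, which gives
\[
A_k(T\xi)=\langle M^\top e_k,\xi\rangle\ge\|\xi\|^2=c^2.
\]
If $c>0$, then for small $t>0$ the point $x=\hat x+tT\xi$ lies in $U$ and satisfies $f_k(x)>f_k(\hat x)$ for $0\le k\le s$. This point is feasible and better than $\hat x$, which is impossible. Hence $c=0$.

\subsection{Proof of (d)}
Assume (iii). If $\lambda_0=0$, then (c) evaluated at $w$ forces $\lambda_1=\dots=\lambda_s=0$, contrary to (a). So $\lambda_0>0$, and we divide the multipliers by $\lambda_0$. \qed

\section{Proof of Theorem \ref{th22}}

\subsection{To set aside the inactive constraints}
Number the inequality constraints so that the active ones are $g_1,\dots,g_s$, where $0\le s\le p$. By (iii) and (iv), $\hat x$ has a neighborhood $U\subset\Omega$ on which the inactive $g_i$ are positive and the $h_j$ are continuous. We give the inactive $g_i$ the multiplier $0$, which ensures (b).

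\subsection{Proof of (a), (b), (c)}
The mapping
\[
F=(f-f(\hat x),\,g_1,\dots,g_s,\,h_1,\dots,h_q)
\]
vanishes at $\hat x$ and is Hadamard differentiable there. Use the notation of Section 3 with $A=D_HF(\hat x)$. By \eqref{goal}, it suffices to show that $c=0$, for then we can take $(\lambda_0,\dots,\lambda_s,\mu_1,\dots,\mu_q)=v$.

Suppose that $c>0$. The set $T(B)$ is compact, so by \eqref{unif} we can fix $t>0$ such that $\hat x+tT(B)\subset U$ and such that $y(\xi):=F(\hat x+tT\xi)/t$ satisfies
\begin{equation}\label{close}
|y_k(\xi)-(M\xi)_k|<c\qquad(\xi\in B,\ 0\le k\le s+q).
\end{equation}
For $\xi\in B$, define the vector of violations $v(\xi)\in\R^N$ by
\begin{equation}\label{defv}
v_k(\xi)=
\begin{cases}
\max\{c-(M\xi)_k,\,0\} & \text{if } k\le s,\\
-y_k(\xi) & \text{if } k>s.
\end{cases}
\end{equation}
It depends continuously on $\xi$, because the only components of $F$ that occur in \eqref{defv} are the $h_j$.

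\emph{The vector $v(\xi)$ is never zero.} Indeed, if $v(\xi)=0$, then $y_k(\xi)=0$ for $k>s$, and \eqref{close} gives $y_k(\xi)>(M\xi)_k-c\ge0$ for $k\le s$. The point $x=\hat x+tT\xi$ of $U$ is then feasible with $f(x)>f(\hat x)$, which is impossible.

Next, \eqref{close} and \eqref{defv} show that, for every $k$,
\[
v_k(\xi)>0\ \Longrightarrow\ (M\xi)_k<c,\qquad\qquad
v_k(\xi)<0\ \Longrightarrow\ (M\xi)_k>-c.
\]
Thus $v_k(\xi)(M\xi)_k<c\,|v_k(\xi)|$ whenever $v_k(\xi)\ne0$, and there is at least one such $k$. We sum over $k$, and then apply \eqref{defc} to $v(\xi)/\|v(\xi)\|_1\in\Lambda$. This gives
\begin{equation}\label{key}
\langle M^\top v(\xi),\xi\rangle=\langle v(\xi),M\xi\rangle<c\,\|v(\xi)\|_1\le\|M^\top v(\xi)\|\qquad(\xi\in B).
\end{equation}
In particular $M^\top v(\xi)\neq0$, so
\[
\xi\longmapsto\frac{M^\top v(\xi)}{\|M^\top v(\xi)\|}
\]
is a continuous map from $B$ into $B$. By Theorem \ref{brouwer} it has a fixed point $\xi$. At this point $\langle M^\top v(\xi),\xi\rangle=\|M^\top v(\xi)\|$, which contradicts \eqref{key}. Hence $c=0$.

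\subsection{Proof of (d)}
Assume (v). If all the $\lambda_i$ were zero, (c) and (v) would make all the $\mu_j$ zero too, contrary to (a).

\subsection{Proof of (e)}
Assume (v) and (vi). If $\lambda_0=0$, then (c) evaluated at $w$ reads $\sum_{i=1}^s\lambda_iD_Gg_i(\hat x)w=0$. This forces $\lambda_1=\dots=\lambda_s=0$, contrary to (d). So $\lambda_0>0$, and we divide all the $\lambda_i$ and $\mu_j$ by $\lambda_0$. \qed

\begin{remark}\label{rem}
Every proof of Theorem \ref{th22} is also a proof of Theorem \ref{brouwer}. To see this, let $B$ be the unit ball of $\R^q$, and suppose that $\varphi:B\to B$ is continuous and has no fixed point. Define $h:\R\times\R^q\to\R^q$ by $h(0,0)=0$ and, elsewhere,
\[
h(\tau,z)=z-\tau^2\varphi\Big(\frac{z}{\max\{\tau^2,\|z\|\}}\Big).
\]
This mapping is continuous away from the origin. Since $\|h(\tau,z)-z\|\le\tau^2$, it is also continuous and Hadamard differentiable at the origin, with differential $(\tau,z)\mapsto z$. A zero $(\tau,z)\ne(0,0)$ of $h$ would satisfy $\|z\|\le\tau^2$, hence $\tau\ne0$, and $z/\tau^2$ would be a fixed point of $\varphi$. So the origin is the only zero of $h$, and it maximizes $f(\tau,z)=\tau$ under the constraint $h=0$. Conclusion (c) of Theorem \ref{th22} then says that $\lambda_0\tau+\sum_j\mu_jz_j=0$ for all $(\tau,z)$, which contradicts (a).
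\end{remark}

\end{document}
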